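\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tod}{\overset{d}{\longrightarrow}}

\newtheorem{theorem}{Theorem}

\title{A short proof of the infinite-channel limit of\\ deep convolutional Stable neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{bracale2021} showed that a deep convolutional neural network (NN) with symmetric $\alpha$-Stable parameters has a multivariate Stable limit when the number of channels grows in all layers at once. Their proof, like the later proofs for fully-connected Stable NNs, tracks the de Finetti measures of the layers and relies on moments of the activations of order above $\alpha$. We give a one-page proof that needs neither. It is a single induction, on the $L^1$ convergence of the conditional characteristic exponent, in which the triangle inequality replaces the growing number of channels by a fixed one. Since no spare moment is used, for $\alpha<2$ the argument also identifies exactly the Borel activation functions for which the theorem holds.
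\end{abstract}

\section{Introduction}

A NN with random parameters is a random function, and its law simplifies when the layers are wide. For parameters with finite variance the limit is Gaussian, as shown by \citet{neal1996} for one hidden layer, by \citet{lee2018} and \citet{matthews2018} for deep NNs, and by \citet{novak2019} and \citet{garriga2019} for convolutional NNs (CNNs). For parameters with a Stable distribution (SD) the limit is Stable. This was found by \citet{favaro2020} for deep fully-connected NNs and by \citet{bracale2021} for deep CNNs (DCNNs). Here we reprove the latter theorem in its full generality: i) any index $\alpha\in(0,2]$, depth, stride, padding and dilation; ii) an activation function that may be unbounded and discontinuous; iii) joint growth of the layers; iv) joint convergence over channels, positions and finitely many inputs.

The difficulty comes from iii). Given the previous layer, the channels of a layer are independent and identically distributed (iid) Stable vectors. Their characteristic exponent is an average of $C$ terms, where $C$ is the number of channels, and these terms are dependent, possibly heavy-tailed, and change with $C$. \citet{bracale2021} condition on the de Finetti measure of the terms and expand a $C$-th power. This takes two inductive moment bounds, of orders $\alpha$ and $\alpha+\epsilon$, a subsequence argument for random measures and a H\"older estimate of the remainder. A Cram\'er--Wold argument then handles several channels. In the fully-connected case, \citet{favaro2023} propagate three almost sure limits for the de Finetti measures, one of them of order $\alpha+\epsilon$, and \citet{jung2023} adapt the de Finetti method to weights in a domain of attraction. The difficulty disappears if the layers grow one at a time, as in \citet{bordino2023}, but that is a different statement.

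The arguments closest to ours concern Gaussian limits. Like them, we prove a law of large numbers for the conditional parameter of each layer. \citet{hanin2023} does so by computing variances, which can be infinite in our setting. \citet{bassetti2026}, for CNNs, first propagate higher moments through the layers and then use them in a law of large numbers for exchangeable arrays, which they derive from Skorokhod's representation.

Two observations let us do without a moment induction and without a limit theorem for dependent arrays. First, the $L^1$ error of an average over $C$ channels is at most that of an average over $m\leq C$ channels. We may therefore send $C$ to infinity with $m$ fixed, after which the channels are iid. Second, $L^1$ convergence at one layer already supplies the uniform integrability that this passage to the limit requires at the next. The ingredients are not ours. The monotonicity of exchangeable averages is classical \citep{marshall1965,kuricin1985}, and so is the link between asymptotic independence and laws of large numbers \citep{sznitman1991}. The conditional Stable law of a layer, and the resulting scale-mixture form of its coordinates, appear in \citet{bracale2021}. Our contribution is the way they close into one induction. We derive each of them where it is used.

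Section~\ref{sec:definitions} fixes the notation and Section~\ref{sec:DCNN} describes the network. Section~\ref{sec:limits} states the results and Section~\ref{sec:conclusions} discusses them. The whole proof of the limit theorem is in SM~A of the supplementary materials. SM~B and SM~C contain an extension and a corollary.

\section{Notation and definitions}\label{sec:definitions}

Let $[n]=\{1,\dots,n\}$. For a finite set $V$, we write $\ip{\cdot}{\cdot}$ for the scalar product of $\R^V$, $(e_v)_{v\in V}$ for its standard basis and $\one$ for the vector of ones. Real functions act on vectors coordinate by coordinate, and $\tod$ is convergence in distribution.

Fix $\alpha\in(0,2]$. For $\sigma>0$, $\St(\alpha,\sigma)$ is the law on $\R$ with characteristic function $\exp\{-\sigma^\alpha|s|^\alpha\}$. For a finite symmetric measure $\Gamma$ on the unit sphere of $\R^V$, $\St_V(\alpha,\Gamma)$ is the law on $\R^V$ with characteristic function $\exp\{-\int|\ip{t}{s}|^\alpha\Gamma(\dd s)\}$. We build spectral measures from
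\[
\Delta(z)=\tfrac12\|z\|^\alpha\big(\delta_{z/\|z\|}+\delta_{-z/\|z\|}\big)\quad(z\neq0),\qquad \Delta(0)=0,
\]
which satisfies
\begin{equation}\label{eq:delta}
\int|\ip{t}{s}|^\alpha\,\Delta(z)(\dd s)=|\ip{t}{z}|^\alpha .
\end{equation}
Here $\|\cdot\|$ may be the Euclidean norm or the $\ell^\alpha$ (quasi-)norm. By \eqref{eq:delta}, the laws below do not depend on this choice.

\section{Stable convolutional networks}\label{sec:DCNN}

\textbf{Patches.} Fix a depth $L$ and $K$ inputs. Layer $l$ has a finite set $P_l$ of spatial positions and a finite set $G_l$ of filter offsets. One channel of this layer, evaluated on all the inputs, is a vector indexed by $V_l=P_l\times[K]$. Each $g\in G_l$ defines a map $\pi_g:\R^{V_{l-1}}\to\R^{V_l}$, where $(\pi_gy)_{(p,k)}$ is the value that offset $g$ reads from $y$, for input $k$, when the filter is at position $p$. We use only one property of these maps:
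\begin{center}
each coordinate of $\pi_gy$ is either a fixed coordinate of $y$ or a padding constant.
\end{center}

\noindent\textbf{DCNN with $K$ inputs.} Let $x_1,\dots,x_{C^{(0)}}\in\R^{V_0}$ be the input channels. For $c\geq1$ and $l=2,\dots,L$, set
\begin{equation}\label{eq:net}
\begin{aligned}
f^{(1)}_c&=b^{(1)}_c\one+\sum_{j=1}^{C^{(0)}}\sum_{g\in G_1}W^{(1)}_{c,j,g}\,\pi_gx_j,\\
f^{(l)}_c&=b^{(l)}_c\one+\frac{1}{C^{1/\alpha}}\sum_{j=1}^{C}\sum_{g\in G_l}W^{(l)}_{c,j,g}\,\phi\big(\pi_gf^{(l-1)}_j\big).
\end{aligned}
\end{equation}
This is the model of \citet{bracale2021}, written one channel at a time. For $l\geq2$ the vector $f^{(l)}_c\in\R^{V_l}$ depends on $C$, although the notation does not show it.

\medskip
\noindent\textbf{Assumptions.}
\begin{itemize}
\item[\textbf{H1)}] All weights and biases are independent, with $W^{(l)}_{c,j,g}\sim\St(\alpha,\sigma_w)$ and $b^{(l)}_c\sim\St(\alpha,\sigma_b)$, where $\sigma_w,\sigma_b>0$.
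\item[\textbf{H2)}] The function $\phi:\R\to\R$ is Borel, its discontinuities form a Lebesgue-null set (for instance a finite set), and $|\phi(s)|\leq a_0+a_1|s|^\beta$ for some $a_0,a_1>0$ and $0\leq\beta<1$.
\end{itemize}

\section{Main theorems: infinite-channel limits}\label{sec:limits}

The limiting laws $q^{(l)}=\St_{V_l}(\alpha,\Gamma^{(l)})$ are given by the recursion
\begin{equation}\label{eq:gamma}
\begin{aligned}
\Gamma^{(1)}&=\sigma_b^\alpha\Delta(\one)+\sigma_w^\alpha\sum_{j=1}^{C^{(0)}}\sum_{g\in G_1}\Delta(\pi_gx_j),\\
\Gamma^{(l)}&=\sigma_b^\alpha\Delta(\one)+\sigma_w^\alpha\int\sum_{g\in G_l}\Delta\big(\phi(\pi_gy)\big)\,q^{(l-1)}(\dd y),\qquad l=2,\dots,L.
\end{aligned}
\end{equation}
The first statement contains both Theorem~1 (one channel) and Theorem~2 (all channels) of \citet{bracale2021}. Their $f_{g^{(l)}}$ is our $\pi_gy$, and their $\|z\|^\alpha\Psi^{(l)}(z)$ is our $\Delta(z)$.

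\begin{theorem}[SM~A]\label{thm:main}
Assume H1 and H2. For every $l\in[L]$ the measure $\Gamma^{(l)}$ is finite and, in the product topology,
\[
\big(f^{(l)}_c\big)_{c\geq1}\tod\bigotimes_{c=1}^\infty\St_{V_l}\big(\alpha,\Gamma^{(l)}\big)\qquad\text{as }C\to\infty .
\]
\end{theorem}

Assumption H2 enters only one of the three steps of the proof. Changing that step gives the exact condition on $\phi$ in the heavy-tailed case.

\begin{theorem}[SM~B]\label{thm:sharp}
Assume H1 with $\alpha<2$, and let $\phi:\R\to\R$ be any Borel function. The conclusion of Theorem~\ref{thm:main} holds if
\begin{equation}\label{eq:sharp}
\int_\R\frac{|\phi(s)|^\alpha}{(1+|s|)^{1+\alpha}}\,\dd s<\infty .
\end{equation}
If \eqref{eq:sharp} fails, and the second layer reads at least one entry that is not padding, then $f^{(2)}_1$ has no limit in distribution.
\end{theorem}

For example, $\phi(s)=s/\log^\gamma(e+|s|)$ satisfies \eqref{eq:sharp} when $\gamma>1/\alpha$. Its activations have no finite moment of order above $\alpha$, so the $(\alpha+\epsilon)$-moment bounds used in earlier proofs are unavailable for it.

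\medskip
\noindent\textbf{Readout layer.} A weighted average over the positions also has a Stable limit with independent channels. This follows from either theorem by continuity, and SM~C gives the spectral measure.

\section{Conclusions}\label{sec:conclusions}

The joint infinite-channel limit of a Stable DCNN follows from the law of large numbers for iid variables, applied once per layer. The convolutional structure plays almost no role, and fully-connected NNs are the case in which every $P_l$ and $G_l$ is a single point. The argument has two limitations. It uses the exact stability of the parameters, so it does not cover the domains of attraction treated by \citet{jung2023}. It is also qualitative and finite-dimensional. For fully-connected NNs, rates are given by \citet{favaro2023} and functional limits by \citet{soto2024}.

\appendix
\newpage
\section*{\centering SUPPLEMENTARY MATERIALS}

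\section*{SM: some standard facts}

The law $\St(\alpha,\sigma)$ has a bounded density, because its characteristic function is integrable, and it has finite absolute moments of every order in $[0,\alpha)$ \citep[Property~1.2.16]{samorodnitsky1994}. Apart from this, SM~A uses only the following textbook facts \citep{billingsley1999,kallenberg2002}.
\begin{itemize}
\item[F1)] Random vectors converge in distribution to $X$ if their characteristic functions converge pointwise to that of $X$. Random sequences converge in distribution if their first $m$ terms do, for every $m$.
\item[F2)] If $X_n\tod X$ and the Borel map $h$ is almost surely continuous at $X$, then $h(X_n)\tod h(X)$.
\item[F3)] A sequence that converges in $L^1$ is uniformly integrable (UI). Being UI depends only on the marginal laws, and is preserved by finite sums and by domination. If $X_n\tod X$ and $(X_n)$ is UI, then $X$ is integrable and $\E X_n\to\E X$.
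\item[F4)] Averages of iid integrable variables converge in $L^1$ to their mean.
\end{itemize}

\section*{SM A}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $l\geq2$, $t\in\R^{V_l}$ and $y\in\R^{V_{l-1}}$, define
\[
h_t(y)=\sigma_b^\alpha|\ip{t}{\one}|^\alpha+\sigma_w^\alpha\sum_{g\in G_l}|\ip{t}{\phi(\pi_gy)}|^\alpha,
\qquad
\Lambda^{(l)}_C(t)=\frac1C\sum_{j=1}^Ch_t\big(f^{(l-1)}_j\big).
\]
Let $\Lambda^{(l)}(t)=\int|\ip{t}{s}|^\alpha\Gamma^{(l)}(\dd s)$, and put $\Lambda^{(1)}_C=\Lambda^{(1)}$. By \eqref{eq:delta}, $\Lambda^{(l)}(t)=\int h_t\,\dd q^{(l-1)}$ for $l\geq2$.

Given the earlier layers, $\sum_{c\leq m}\ip{t_c}{f^{(l)}_c}$ is a linear combination of the independent Stable parameters of layer $l$. Multiplying their characteristic functions and taking expectations gives, for every $l\in[L]$,
\begin{equation}\label{eq:cf}
\E\exp\Big\{\ii\sum_{c=1}^m\ip{t_c}{f^{(l)}_c}\Big\}=\E\exp\Big\{-\sum_{c=1}^m\Lambda^{(l)}_C(t_c)\Big\}.
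\end{equation}
The right side is symmetric in $t_1,\dots,t_m$, so the channels are exchangeable. We prove by induction on $l$ that
\begin{equation}\label{eq:claim}
\Gamma^{(l)}\text{ is finite, and }\ \Lambda^{(l)}_C(t)\to\Lambda^{(l)}(t)\ \text{ in }L^1\text{ for every }t\in\R^{V_l}.
\end{equation}
This is trivial for $l=1$. Assume it for some $l$, write $f_c=f^{(l)}_c$, and let $Z_1,Z_2,\dots$ be iid with law $q^{(l)}$.

\medskip
\noindent\textbf{Step 1: the theorem at layer $l$.} Since $e^{-x}$ is $1$-Lipschitz on $[0,\infty)$, \eqref{eq:claim} shows that \eqref{eq:cf} tends to $\prod_{c\leq m}\exp\{-\Lambda^{(l)}(t_c)\}$. By F1,
\begin{equation}\label{eq:fdd}
(f_1,\dots,f_m)\tod(Z_1,\dots,Z_m)\qquad\text{for every }m,
\end{equation}
and the theorem holds at layer $l$. For the rest of the proof let $l<L$, fix $t\in\R^{V_{l+1}}$ and put $Y_c=h_t(f_c)$.

\medskip
\noindent\textbf{Step 2: $(Y_c)_{c\leq m}\tod(h_t(Z_c))_{c\leq m}$, and each $Y_c$ is UI as $C$ varies.} Let $v\in V_l$. The bias term makes both $\Lambda^{(l)}(e_v)$ and $\Lambda^{(l)}_C(e_v)$ at least $\sigma_b^\alpha$. Hence the coordinate $Z_{c,v}$ has a SD with positive scale, and almost surely it is not a discontinuity of $\phi$. Thus $h_t$ is almost surely continuous at $Z_c$, and the convergence follows from \eqref{eq:fdd} and F2.

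By \eqref{eq:cf}, $\E\exp\{\ii sf_{c,v}\}=\E\exp\{-|s|^\alpha\Lambda^{(l)}_C(e_v)\}$. So $f_{c,v}$ has the law of $R_CB$, where
\[
R_C=\Lambda^{(l)}_C(e_v)^{1/\alpha}/\sigma_b\geq1
\]
and $B\sim\St(\alpha,\sigma_b)$ is independent of the network. By H2,
\begin{equation}\label{eq:dom}
|\phi(R_CB)|^\alpha\leq R_C^\alpha\,\big(a_0+a_1|B|^\beta\big)^\alpha .
\end{equation}
The first factor on the right converges in $L^1$ by \eqref{eq:claim}. The second is a fixed variable, independent of the first and integrable because $\alpha\beta<\alpha$. Their product therefore converges in $L^1$, and $|\phi(f_{c,v})|^\alpha$ is UI by F3. So is $Y_c$, because $0\leq h_t(y)\leq\kappa\,(1+\sum_{v}|\phi(y_v)|^\alpha)$ with $\kappa$ not depending on $y$.

\medskip
\noindent\textbf{Step 3: from $C$ channels to $m$ channels.} By Step~2 and F3, $\mu=\E h_t(Z_1)=\Lambda^{(l+1)}(t)$ is finite. As this holds for each basis vector $t$, the measure $\Gamma^{(l+1)}$ is finite.

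Let $m\leq C$ and place $Y_1,\dots,Y_C$ on a circle. Their average $\Lambda^{(l+1)}_C(t)$ is the mean of the $C$ averages over $m$ consecutive terms, and by exchangeability these all have the same law. Therefore
\[
\E\big|\Lambda^{(l+1)}_C(t)-\mu\big|
\;\leq\;\E\Big|\frac1m\sum_{c=1}^mY_c-\mu\Big|
\;\xrightarrow[C\to\infty]{}\;\E\Big|\frac1m\sum_{c=1}^mh_t(Z_c)-\mu\Big|
\;\xrightarrow[m\to\infty]{}\;0 .
\]
The inequality is the triangle inequality, the first limit is Step~2 with F3, and the second limit is F4. The left side does not depend on $m$, so \eqref{eq:claim} holds for $l+1$.
\end{proof}

\noindent\textbf{Remarks.} i) Only the one-dimensional marginals of $q^{(l)}$ need a density; $q^{(l)}$ itself may be singular. ii) About $\beta$, the proof uses only that $\beta\leq1$ and $\E|B|^{\alpha\beta}<\infty$. It therefore also covers $-1/\alpha<\beta<0$, and $\beta=1$ when $\alpha=2$. iii) The proof is unchanged if the layers have different numbers of channels, all tending to infinity at arbitrary rates.

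\section*{SM B}

Let $\alpha<2$ and $w(s)=(1+|s|)^{-1-\alpha}$. The density $\rho$ of $\St(\alpha,\sigma)$ is continuous and positive, and $|s|^{1+\alpha}\rho(s)$ has a finite positive limit as $|s|\to\infty$ \citep[see][]{blumenthal1960}. Hence, for some $A=A(\alpha,\sigma)$,
\begin{equation}\label{eq:density}
A^{-1}w\leq\rho\leq Aw .
\end{equation}
We also use Lusin's theorem: for a Borel function $\phi$ and $\epsilon>0$, there is a continuous $\tilde\phi:\R\to\R$ with $\int_{\{\phi\neq\tilde\phi\}}w(s)\,\dd s<\epsilon$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Assume \eqref{eq:sharp}. It suffices to reprove the two assertions of Step~2 in SM~A. The representation of $f_{c,v}$ as $R_CB$ did not use H2. With $\rho$ the density of $B$, it shows that $f_{c,v}$ has density
\[
\E\big[R_C^{-1}\rho(s/R_C)\big]\leq A\,\E\big[R_C^\alpha(R_C+|s|)^{-1-\alpha}\big]\leq A\,\E[R_C^\alpha]\,w(s)\leq Mw(s).
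\]
By \eqref{eq:claim}, $M$ can be chosen independently of $C$, $c$ and $v$. By \eqref{eq:density}, after enlarging $M$ the same bound holds for the density of $Z_{c,v}$.

It follows that
\[
\sup_C\E\big[|\phi(f_{c,v})|^\alpha;\,|\phi(f_{c,v})|>r\big]\leq M\int_{\{|\phi|>r\}}|\phi(s)|^\alpha w(s)\,\dd s\xrightarrow[r\to\infty]{}0 .
\]
So $|\phi(f_{c,v})|^\alpha$ is UI, and then so is $Y_c$, as before.

Next take $\tilde\phi$ from Lusin's theorem. By \eqref{eq:fdd}, $(\tilde\phi(f_c))_{c\leq m}\tod(\tilde\phi(Z_c))_{c\leq m}$. Replacing $\tilde\phi$ by $\phi$ changes either side with probability at most $m|V_l|M\epsilon$, uniformly in $C$. Since $\epsilon$ is arbitrary, $(\phi(f_c))_{c\leq m}\tod(\phi(Z_c))_{c\leq m}$. As $h_t(y)$ is a continuous function of the vector $\phi(y)$, we get $(Y_c)_{c\leq m}\tod(h_t(Z_c))_{c\leq m}$.

Conversely, suppose that \eqref{eq:sharp} fails, and choose $g\in G_2$, $v\in V_2$ and $v'\in V_1$ with $(\pi_gy)_v=y_{v'}$ for all $y$. The variables $h_{e_v}(f^{(1)}_j)\geq\sigma_w^\alpha|\phi(f^{(1)}_{j,v'})|^\alpha$, $j\geq1$, are iid, and by \eqref{eq:density} their mean is infinite. The strong law of large numbers gives $\Lambda^{(2)}_C(e_v)\to\infty$ almost surely. By \eqref{eq:cf}, $\E\exp\{\ii sf^{(2)}_{1,v}\}\to0$ for every $s\neq0$. The limit is discontinuous at $s=0$, so it is not a characteristic function.
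\end{proof}

\section*{SM C}

Let $u\in\R^{P_l}$ satisfy $\sum_pu_p=1$, and define $T:\R^{V_l}\to\R^K$ by $(Ty)_k=\sum_pu_py_{(p,k)}$. Whenever the conclusion of Theorem~\ref{thm:main} holds, F2 gives $(Tf^{(l)}_c)_{c\geq1}\tod(TZ_c)_{c\geq1}$, with $Z_c$ iid of law $q^{(l)}$. The characteristic function of $TZ_c$ is $\exp\{-\Lambda^{(l)}(T^\top t)\}$. By \eqref{eq:delta}, its law is therefore $\St_{[K]}(\alpha,\Gamma^{(l)}_u)$, where $\Gamma^{(l)}_u$ is obtained by replacing each $\Delta(z)$ with $\Delta(Tz)$ in the formula \eqref{eq:gamma} for $\Gamma^{(l)}$. Since $T\one=\one$, for $l\geq2$ this reads
\[
\Gamma^{(l)}_u=\sigma_b^\alpha\Delta(\one)+\sigma_w^\alpha\int\sum_{g\in G_l}\Delta\big(T\phi(\pi_gy)\big)\,q^{(l-1)}(\dd y),
\]
which is the readout limit of \citet{bracale2021}.

\end{document}
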